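\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\def\bN{\mathbb{N}}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\Prob{\mathrm{Prob}}
\def\U{\mathrm{U}}
\def\tr{\mathrm{tr}}
\def\orb{\mathrm{orb}}
\def\op{\mathrm{op}}
\def\h{\mathrm{h}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bv{\mathbf{v}}
\def\cM{\mathcal{M}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}

\begin{document}

\title[The orbital dimension formula]{A short proof of the orbital dimension formula
for hyperfinite multi-variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hiai, Miyamoto and Ueda proved that
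$\delta_0(\bX_1\sqcup\dots\sqcup\bX_n)=\delta_{0,\orb}(\bX_1,\dots,\bX_n)
+\sum_i\delta_0(\bX_i)$ when each of the finite self-adjoint tuples $\bX_i$ generates a
hyperfinite von Neumann algebra. We give a short proof in the same generality. It rests
on one Gaussian packing estimate, applied to the upper and to the lower spectral subspace
of a commutator Laplacian. The algebras are never decomposed, and the value of $\delta_0$
on hyperfinite algebras is not assumed known.
\end{abstract}

\maketitle

\section*{Introduction}

Let $\bX_1,\dots,\bX_n$ be finite tuples of self-adjoint elements in a tracial
$W^*$-probability space, each of which generates a hyperfinite von Neumann algebra. Hiai,
Miyamoto and Ueda \cite{HMU} attached to them an orbital free entropy $\chi_\orb$ and, by
means of the liberation process of \cite{V6}, an orbital free entropy dimension
$\delta_{0,\orb}$. Their central result \cite[Theorem 5.8]{HMU} identifies the latter with
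the failure of additivity of Voiculescu's free entropy dimension $\delta_0$ \cite{V3}:
\begin{equation}\label{F-0.1}
\delta_0(\bX_1\sqcup\dots\sqcup\bX_n)
=\delta_{0,\orb}(\bX_1,\dots,\bX_n)+\sum_{i=1}^n\delta_0(\bX_i).
\end{equation}
The purpose of this paper is to give a short proof of \eqref{F-0.1} (Theorem \ref{T-3.4}).
As in \cite{HMU}, nothing is assumed about the relative position of the $\bX_i$, and both
sides may be $-\infty$.

The only earlier proof known to us is the original one. Orbital free entropy was later
extended beyond the hyperfinite case in \cite{BD,U1}, and $\delta_{0,\orb}$ in \cite{U1},
but those extensions do not include \eqref{F-0.1}. The original proof splits each
$W^*(\bX_i)$ into a diffuse part and matrix blocks, and enlarges the tuples by matrix units
in a different way for each inequality. It then builds microstates adapted to these
enlargements and compares several metrics on homogeneous spaces of $\U(N)$. It relies on
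Jung's computation of $\delta_0$ for hyperfinite algebras \cite{Ju1}, on his hyperfinite
inequality \cite{Ju3}, and on Szarek's metric entropy estimates \cite{Sz}. None of these
steps or results is needed below. In particular we obtain a proof without the hyperfinite
inequality, which was asked for in \cite[Remark 6.8]{HMU}.

The idea is to work with the unitaries that almost commute with a microstate, instead of
those that commute with it exactly. They form the intersection of the unitary group with a
sublevel set of the quadratic form $T\mapsto\sum_j\|[\xi_j,T]\|_2^2$, where $(\xi_j)$ is
the microstate. The large eigenvalues of this form make the set small in Haar measure, and
the small eigenvalues provide it with many separated points. Both facts come from one
elementary lemma (Lemma \ref{L-2.1}). They lead to
\begin{equation}\label{F-0.2}
\delta_{0,\orb}(\bX_1,\dots,\bX_n)
=\delta_0(\bX_1\sqcup\dots\sqcup\bX_n)-\sum_{i=1}^n\alpha(\bX_i),
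\end{equation}
where $\alpha(\bX_i)$ is the rank of the limiting form. This rank never has to be
computed. For $n=1$ the left-hand side of \eqref{F-0.2} is zero, so
$\alpha(\bX_i)=\delta_0(\bX_i)$, and \eqref{F-0.1} follows.

The results quoted in the proof are stated in \S1.3. Three of them are also used in
\cite{HMU}: the packing description of $\delta_0$, the approximate conjugacy of hyperfinite
microstates, and asymptotic freeness. The fourth consists of standard facts on Brownian
motion on $\U(N)$. It replaces the regularity and the small-time asymptotics of the free
entropy of free unitary Brownian motion, which are used in \cite{HMU}.

Several of our devices have precedents. The comparison of a deformed entropy with packing
numbers in \S3 follows the pattern of \cite{Ju2} and \cite[Proposition 5.6]{HMU}.
Transporting packings by the exponential map is Szarek's method \cite{Sz}. Ranks of
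operators over $M\bar\otimes M^{\op}$ were used to estimate covering numbers of microstate
spaces by Shlyakhtenko \cite{Sh} and Jung \cite{Ju5}, and the kernel of our limiting form
is the space of central vectors that occurs in the zeroth $L^2$-homology of Connes and
Shlyakhtenko \cite{CS}. The Li--Yau inequality was applied to the heat kernel of $\U(N)$ in
connection with $\chi_\orb$ by Ueda \cite[\S2]{U2}, who needed it for large times. What we
add is the two-sided estimate for approximate stabilizers in Proposition \ref{P-2.2} and
the resulting route to \eqref{F-0.1}.

For completeness, \S4 gives brief proofs, by familiar methods, of the two principal
theorems of \cite{HMU} on $\chi_\orb$ itself. It is independent of \S\S2--3.

\section{Preliminaries}

\subsection{Notations}
Throughout, $(M,\tau)$ is a tracial $W^*$-probability space and
$\bX_i=(X_{i1},\dots,X_{ir(i)})$, $1\le i\le n$, are \emph{hyperfinite multi-variables},
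that is, self-adjoint tuples in $M$ with $W^*(\bX_i)$ hyperfinite. We put
$\bX:=\bX_1\sqcup\dots\sqcup\bX_n$.

Let $\tr_N$ be the normalized trace of $M_N(\bC)$. For a tuple $T=(T_k)$ of matrices put
$\|T\|_2^2:=\sum_k\tr_N(T_k^*T_k)$ and $\|T\|_\infty:=\max_k\|T_k\|_\infty$. Distances, and
the open balls $B(T,r)$, refer to $\|\cdot\|_2$. If $\|T\|_\infty,\|T'\|_\infty\le R$ and
$w$ is a monomial of degree at most $m$, then
\begin{equation}\label{F-1.1}
|\tr_N(w(T))-\tr_N(w(T'))|\le m(1+R)^m\|T-T'\|_2.
\end{equation}
We regard $\cM_N:=M_N(\bC)^n$ both as an algebra and as a Hilbert space. Its unitary group
is $G_N:=\U(N)^n$, with Haar probability measure $\gamma_N$.

A set is \emph{$\eps$-separated} if its distinct points are at distance at least $\eps$.
The largest cardinality of an $\eps$-separated subset of $S$ is denoted by $P_\eps(S)$. The
open $\eps$-balls around a maximal $\eps$-separated subset cover $S$. For nonnegative
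numbers $a(N,m,\delta)$ we abbreviate
$$
\h[a]:=\inf_{m\in\bN,\,\delta>0}\ \limsup_{N\to\infty}\frac1{N^2}\log a(N,m,\delta),
\qquad \log0:=-\infty.
$$

\subsection{Orbital microstate spaces}
As usual, $\Gamma(\bX;N,m,\delta)$ consists of the self-adjoint $N\times N$ matrix tuples
whose moments of degree at most $m$ differ from those of $\bX$ by less than $\delta$. A
subscript $R$ adds the condition $\|\cdot\|_\infty\le R$.

Fix $R_0>\max_{i,j}\|X_{ij}\|_\infty$. By hyperfiniteness there are self-adjoint tuples
$\Xi_i(N)=(\xi_{ij})_{j=1}^{r(i)}$ in $M_N(\bC)$ that converge to $\bX_i$ in moments. We
fix any such choice with $\|\Xi_i(N)\|_\infty\le R_0$ and define the orbit map
$$
\Phi(U):=(U_i\xi_{ij}U_i^*)_{i,j},\qquad U\in G_N.
$$
It is Lipschitz with constant $L:=2R_0\max_ir(i)^{1/2}$.

Let $\bv(t)=(v_1(t),\dots,v_n(t))$ be free unitary Brownian motions starting at $1$
\cite{Bi}, such that $\bX,v_1,\dots,v_n$ are freely independent. Put
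$\bX(t):=(v_i(t)X_{ij}v_i(t)^*)_{i,j}$.

\begin{definition}[{\cite[Definitions 4.1, 4.5 and 5.1]{HMU}}]\label{D-1.1}
Set
$$
\Theta(N,m,\delta):=\Phi^{-1}(\Gamma(\bX;N,m,\delta)),\qquad
\chi_\orb(\bX_1,\dots,\bX_n):=\h[\gamma_N(\Theta)].
$$
Let $\Omega_\eps(N,m,\delta)$ be the open set of those $U\in G_N$ for which there is a
$V\in G_N$ such that the $*$-moments of $(\Phi(U),V)$ of degree at most $m$ differ from
those of $(\bX(\eps^2),\bv(\eps^2))$ by less than $\delta$. We call $V$ a \emph{witness}
for $U$. Set
$$
\delta_{0,\orb}(\bX_1,\dots,\bX_n)
:=\limsup_{\eps\searrow0}\frac{\h[\gamma_N(\Omega_\eps)]}{|\log\eps|}.
$$
\end{definition}

No norm bound is imposed on $\Xi_i(N)$ in \cite{HMU}, but ours costs nothing. Truncating
the eigenvalues of $\xi_{ij}$ at $\pm R_0$ changes it by a matrix $y$ with
$\tr_N(|y|^p)\le R_0^{p-q}\tr_N(\xi_{ij}^q)$ for all even $q\ge p$. Hence $y\to0$ in every
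$p$-norm with $p<\infty$. By H\"older's inequality each moment in Definition \ref{D-1.1}
then changes by $o(1)$, uniformly in $U$ and $V$.

\subsection{Quoted results}

\begin{lemma}[{Jung \cite[Corollary 2.4]{Ju2}}]\label{L-1.2}
For any finite self-adjoint tuple $\bY$,
$$
\delta_0(\bY)=\limsup_{\eps\searrow0}
\frac{\sup_{R>0}\h[P_\eps(\Gamma_R(\bY))]}{|\log\eps|}.
$$
\end{lemma}

Jung states this with the covering numbers $K_\eps$, and
$K_\eps\le P_\eps\le K_{\eps/2}$. The reader may take it as the definition of $\delta_0$.

\begin{lemma}[{Jung \cite[Lemma 2.9, (1)$\Rightarrow$(2)]{Ju4}}]\label{L-1.3}
Let $\bY$ be a hyperfinite multi-variable and $\eta>0$. There are $m,\delta$ such that, for
all $N$ and all $A,A'\in\Gamma(\bY;N,m,\delta)$, some $u\in\U(N)$ satisfies
$\|A-uA'u^*\|_2<\eta$.
\end{lemma}

We apply it with $A'=\Xi_i(N)$. Thus, given $\eta>0$, every point of
$\prod_i\Gamma(\bX_i;N,m,\delta)$ lies within $\eta$ of $\Phi(G_N)$, provided that $m$ and
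$N$ are large and $\delta$ is small.

\begin{lemma}[{Voiculescu \cite[Corollary 2.13]{V-IMRN}}]\label{L-1.4}
Fix $R>0$. Let $T_0,\dots,T_n$ be tuples, of fixed lengths, of $N\times N$ matrices with
$\|T_i\|_\infty\le R$, and let $W\in G_N$ be Haar distributed. The difference between a
given $*$-moment of $(T_0,W_1T_1W_1^*,\dots,W_nT_nW_n^*)$ and the same $*$-moment of freely
independent copies of $T_0,\dots,T_n$ tends to $0$ in probability as $N\to\infty$,
uniformly in the $T_i$.
\end{lemma}

Give $\U(N)$ the bi-invariant Riemannian metric in which a tangent vector $A$ has length
$N\|A\|_2$. Brownian motion on $\U(N)$ is the diffusion that starts at $1$ and is generated
by half the Laplace--Beltrami operator.

\begin{lemma}[Biane; Li and Yau]\label{L-1.5}
Let $u$ be Brownian motion on $\U(N)$ at time $t>0$.
\begin{itemize}
\item[(1)] The law of $u$ is invariant under conjugation, and
$\tr_N(u^k)\to\tau(v_1(t)^k)$ in probability as $N\to\infty$, for each integer $k$.
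Moreover $\tau(v_1(t))=e^{-t/2}$.
\item[(2)] If $t\le1/2$, the density $p_t$ of $u$ with respect to Haar probability measure
is at most $(e^{\pi^2}t^{-1/2})^{N^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (1) is in \cite{Bi}; see also \cite{MMel}. For (2), the Harnack inequality
\cite[Theorem 2.3]{LY} says that on a closed connected $d$-dimensional manifold of
nonnegative Ricci curvature, a positive solution of the heat equation (in our
normalization) satisfies
$$
p_t(x)\le p_1(y)\,t^{-d/2}\exp\frac{\mathrm{dist}(x,y)^2}{2(1-t)},\qquad0<t<1.
$$
A bi-invariant metric has nonnegative curvature. Here $d=N^2$ and the diameter is $\pi N$,
so it remains to integrate over $y$.
\end{proof}

\section{Approximate stabilizers}

Define a positive operator $\Delta_N$ on $\cM_N$, and the associated seminorm, by
$$
\Delta_NT:=\Bigl(\sum_j[\xi_{ij},[\xi_{ij},T_i]]\Bigr)_{i=1}^n,\qquad
\|T\|_\Delta^2:=\langle\Delta_NT,T\rangle=\sum_{i,j}\|[\xi_{ij},T_i]\|_2^2.
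$$
Since $\Delta_N(T^*)=(\Delta_NT)^*$, the spectral subspaces of $\Delta_N$ are closed under
adjoints. For $U,U'\in G_N$ we have $\|\Phi(U')-\Phi(U)\|_2=\|U^*U'\|_\Delta$. Therefore
the \emph{approximate stabilizer} $H_N(r):=\{W\in G_N:\|W\|_\Delta<r\}$ satisfies
\begin{equation}\label{F-2.1}
UH_N(r)=\{U'\in G_N:\|\Phi(U')-\Phi(U)\|_2<r\}.
\end{equation}

Let $\mu_i$ be the distribution of
$\sum_j(X_{ij}\otimes1-1\otimes X_{ij}^{\op})^2\in M\bar\otimes M^{\op}$ under
$\tau\otimes\tau^{\op}$. Put $\mu:=\sum_i\mu_i$ and
$$
\alpha(\bX_i):=\mu_i((0,\infty)),\qquad\alpha:=\sum_{i=1}^n\alpha(\bX_i),\qquad
\alpha_\lambda:=\mu((\lambda^2,\infty))\quad(\lambda>0).
$$
Then $\alpha(\bX_i)$ depends on $\bX_i$ alone, and $\alpha_\lambda\nearrow\alpha$ as
$\lambda\searrow0$.

The operator $T\mapsto ATB$ on $M_N(\bC)$ has trace $N^2\tr_N(A)\tr_N(B)$. Hence the
eigenvalue counting measure of $\Delta_N$, divided by $N^2$, converges to $\mu$ in moments.
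All these measures are supported in $[0,L^2]$, so the convergence is weak. If
$k_N(\lambda)$ is the number of eigenvalues of $\Delta_N$ greater than $\lambda^2$, counted
with multiplicity, then the portmanteau theorem gives
\begin{equation}\label{F-2.2}
\alpha_\lambda\le\liminf_{N\to\infty}\frac{k_N(\lambda)}{N^2}
\le\limsup_{N\to\infty}\frac{k_N(\lambda)}{N^2}\le\mu([\lambda^2,\infty))\le\alpha.
\end{equation}

The following lemma is the only packing estimate that we need. The subspace in it is not
required to be an algebra.

\begin{lemma}\label{L-2.1}
There is a constant $c>0$, depending only on $n$, with the following property. Let
$E\subset\cM_N$ be a $*$-closed subspace of complex dimension $k$, let $Q$ be the
orthogonal projection onto $E$, and let $\eps>0$. Then
$\{A\in E:A=A^*,\ \|A\|_\infty\le1/2\}$ has a finite subset $S$ such that
$|S|\ge c^{N^2}\eps^{-k}$ and
$$
\|Q(e^{-\ii B}e^{\ii A}-1)\|_2\ge\eps\qquad\text{for all distinct }A,B\in S.
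$$
\end{lemma}

\begin{proof}
The self-adjoint part $F$ of $E$ has real dimension $k$. Let $S$ be a maximal
$2\eps$-separated subset of $\{A\in F:\|A\|_\infty\le1/2\}$. For distinct $A,B\in S$ we have
$$
e^{-\ii B}e^{\ii A}-1=\ii\int_0^1e^{-\ii sB}(A-B)e^{\ii sA}\,ds.
$$
The integrand is within $s(\|A\|_\infty+\|B\|_\infty)\|A-B\|_2\le s\|A-B\|_2$ of $A-B$.
Since $Q$ fixes $A-B$, we get
$\|Q(e^{-\ii B}e^{\ii A}-1)\|_2\ge\frac12\|A-B\|_2\ge\eps$.

To count $S$, let $Z$ be a random self-adjoint element of $\cM_N$ with density proportional
to $\exp(-N^2\|Z\|_2^2/2)$. Its components are normalized GUE matrices, so
$\bE\|Z\|_\infty\le K$ for some $K=K(n)\ge1$ (see e.g.\ \cite[\S2.3]{Ta}). The Gaussian
vector $Y:=QZ\in F$ satisfies $Y=\bE[Z\mid Y]$. By Jensen's inequality
$\bE\|Y\|_\infty\le K$, and so $\Prob(\|Y\|_\infty\le2K)\ge1/2$. On the other hand, the
density of $Y$ on $F$ is at most $(N/\sqrt{2\pi})^k$. Thus for $x\in F$ and $r>0$,
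$$
\Prob(\|Y-x\|_2<r)\le e^{N^2/2}\Bigl(\frac N{\sqrt{2\pi}}\Bigr)^k
\int_Fe^{-N^2\|y-x\|_2^2/(2r^2)}\,dy=e^{N^2/2}r^k.
$$
The balls $B(4KA,8K\eps)$, $A\in S$, cover $\{y\in F:\|y\|_\infty\le2K\}$. Hence
$1/2\le|S|\,e^{N^2/2}(8K\eps)^k$. As $k\le nN^2$, we may take
$c:=(2\sqrt e\,(8K)^n)^{-1}$.
\end{proof}

\begin{prop}\label{P-2.2}
Let $c$ be as in Lemma {\rm\ref{L-2.1}}.
\begin{itemize}
\item[(1)] If $0<2r\le\lambda$, then
$$
\limsup_{N\to\infty}\frac1{N^2}\log\gamma_N(H_N(r))
\le\alpha_\lambda\log(2r/\lambda)-\log c.
$$
\item[(2)] If $0<\eps\le1$, then for every $\eta>0$,
$$
\liminf_{N\to\infty}\frac1{N^2}\log P_\eps(H_N(\eta))\ge(n-\alpha)|\log\eps|+\log c.
$$
\end{itemize}
\end{prop}

\begin{proof}
(1)\enspace Apply Lemma \ref{L-2.1} with $\eps=2r/\lambda$ to the spectral subspace of
$\Delta_N$ for $(\lambda^2,\infty)$. For distinct $A,B\in S$,
$$
\|\Phi(e^{\ii A})-\Phi(e^{\ii B})\|_2=\|e^{-\ii B}e^{\ii A}-1\|_\Delta
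\ge\lambda\|Q(e^{-\ii B}e^{\ii A}-1)\|_2\ge2r.
$$
By \eqref{F-2.1} the translates $e^{\ii A}H_N(r)$, $A\in S$, are disjoint. Hence
$\gamma_N(H_N(r))\le c^{-N^2}(2r/\lambda)^{k_N(\lambda)}$, and \eqref{F-2.2} gives (1).

(2)\enspace Apply Lemma \ref{L-2.1} to the spectral subspace for $[0,\lambda^2]$, where
$\lambda:=\eta/\sqrt n$. The unitaries $e^{\ii A}$, $A\in S$, are at mutual distance at
least $\eps$, because $Q$ is a contraction. The identity
$[\xi_{ij},e^{\ii A_i}]=\ii\int_0^1e^{\ii sA_i}[\xi_{ij},A_i]e^{\ii(1-s)A_i}\,ds$ gives
$$
\|e^{\ii A}\|_\Delta\le\|A\|_\Delta\le\lambda\|A\|_2\le\lambda\sqrt n/2<\eta,
$$
so they lie in $H_N(\eta)$. There are at least $c^{N^2}\eps^{-(nN^2-k_N(\lambda))}$ of
them, and \eqref{F-2.2} gives (2).
\end{proof}

The bound in (2) does not depend on $\eta$. This matters below, where $\eta$ must be small
compared with the accuracy of the microstates while $\eps$ stays fixed.

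\section{The dimension formula}

We first restrict the packing description of $\delta_0$ to the orbit $\Phi(G_N)$. Put
$$
g(\eps):=\h[P_\eps(\Phi(\Theta))]\in[-\infty,\infty).
$$

\begin{lemma}\label{L-3.1}
$\delta_0(\bX)=\limsup_{\eps\searrow0}g(\eps)/|\log\eps|$.
\end{lemma}

\begin{proof}
Let $R\ge R_0$, so that $\Phi(\Theta(N,m,\delta))\subset\Gamma_R(\bX;N,m,\delta)$. Given
$\eps,m,\delta$, choose $\eta\in(0,\eps)$ with $m(1+R)^m\eta<\delta/2$. By Lemma
\ref{L-1.3} there are $m'\ge m$ and $\delta'\le\delta/2$ such that, for large $N$, each
point of $\Gamma_R(\bX;N,m',\delta')$ is within $\eta$ of some $\Phi(U)$. By \eqref{F-1.1}
this $U$ belongs to $\Theta(N,m,\delta)$. Hence
$P_{3\eps}(\Gamma_R(\bX;N,m',\delta'))\le P_\eps(\Phi(\Theta(N,m,\delta)))$. Altogether
$g(3\eps)\le\h[P_{3\eps}(\Gamma_R(\bX))]\le g(\eps)$, and Lemma \ref{L-1.2} applies.
\end{proof}

The next lemma says that $\Omega_\eps$ behaves like an $\eps$-neighborhood of $\Theta$. Put
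$a:=\sqrt{3n}$.

\begin{lemma}\label{L-3.2}
Let $0<\eps\le1/2$, $m\in\bN$ and $0<\delta\le\eps^2$.
\begin{itemize}
\item[(1)] Each point of $\Omega_\eps(N,3m,\delta)$ is within $a\eps$ of a point of
$\Theta(N,m,\delta)$.
\item[(2)] There are $m',\delta',N_0$ such that, for all $N\ge N_0$ and
$U\in\Theta(N,m',\delta')$,
$$
\gamma_N\bigl(\Omega_\eps(N,m,\delta)\cap B(U,a\eps)\bigr)
\ge\tfrac12\,(e^{-\pi^2}\eps)^{nN^2}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
In both parts, any witness $V$ satisfies
\begin{equation}\label{F-3.1}
\|V-1\|_2^2=\sum_{i=1}^n\bigl(2-2\,\mathrm{Re}\,\tr_N(V_i)\bigr)
<n(2-2e^{-\eps^2/2}+2\delta)\le a^2\eps^2.
\end{equation}

(1)\enspace Let $V$ be a witness for $U\in\Omega_\eps(N,3m,\delta)$, and let $w$ be a
monomial of degree at most $m$. Then $w(\Phi(V^*U))$ is a $*$-monomial of degree at most
$3m$ in $(\Phi(U),V)$, whose value at $(\bX(\eps^2),\bv(\eps^2))$ is $w(\bX)$. So
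$V^*U\in\Theta(N,m,\delta)$, and $\|U-V^*U\|_2<a\eps$ by \eqref{F-3.1}.

(2)\enspace Let $V\in G_N$ consist of $n$ independent Brownian motions at time $\eps^2$. We
claim that, for suitable $m',\delta',N_0$ and all $N$ and $U$ as in the statement, $V$ is a
witness for $VU\in\Omega_\eps(N,m,\delta)$ with probability at least $1/2$.

Otherwise this fails for a sequence $U^{(k)}\in\Theta(N_k,k,1/k)$ with $N_k\to\infty$. The
tuples $\Phi(U^{(k)})$ are uniformly bounded and converge to $\bX$ in moments. Conjugating
the $V_i$ by independent Haar unitaries does not change the law of $V$. Thus Lemma
\ref{L-1.4}, applied conditionally on $V$, and Lemma \ref{L-1.5}\,(1) show that the
$*$-moments of $(\Phi(U^{(k)}),V)$ converge in probability to those of
$(\bX,\bv(\eps^2))$. The $*$-moments of $(\Phi(VU^{(k)}),V)$ then converge in probability
to those of $(\bX(\eps^2),\bv(\eps^2))$. This contradiction proves the claim.

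By the claim and \eqref{F-3.1}, $VU$ lies in $\Omega_\eps(N,m,\delta)\cap B(U,a\eps)$ with
probability at least $1/2$. Its density with respect to $\gamma_N$ is at most
$(e^{\pi^2}/\eps)^{nN^2}$ by Lemma \ref{L-1.5}\,(2), and (2) follows.
\end{proof}

\begin{prop}\label{P-3.3}
$\delta_{0,\orb}(\bX_1,\dots,\bX_n)=\delta_0(\bX)-\sum_{i=1}^n\alpha(\bX_i)$.
\end{prop}

\begin{proof}
Put $b:=La+1$, and let $0<\eps\le1/(2a)$, $m\in\bN$ and $0<\delta\le\eps^2$. The
restriction on $\delta$ does not affect $\h$, since all our sets shrink as $\delta$
decreases. The estimates below remain valid when the microstate sets are empty.

\emph{The inequality $\le$.} Choose $\cU\subset\Theta(N,m,\delta)$ that $\Phi$ maps
bijectively onto a largest $\eps$-separated subset of $\Phi(\Theta(N,m,\delta))$. By Lemma
\ref{L-3.2}\,(1), the image under $\Phi$ of any point of $\Omega_\eps(N,3m,\delta)$ is at
distance less than $La\eps+\eps=b\eps$ from $\Phi(\cU)$. By \eqref{F-2.1}, the sets
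$UH_N(b\eps)$, $U\in\cU$, therefore cover $\Omega_\eps(N,3m,\delta)$, and
$$
\gamma_N(\Omega_\eps(N,3m,\delta))
\le P_\eps(\Phi(\Theta(N,m,\delta)))\;\gamma_N(H_N(b\eps)).
$$
Fix $\lambda>0$. When $2b\eps\le\lambda$, Proposition \ref{P-2.2}\,(1) yields
$$
\h[\gamma_N(\Omega_\eps)]\le g(\eps)+\alpha_\lambda\log(2b\eps/\lambda)-\log c.
$$
Divide by $|\log\eps|$ and let $\eps\searrow0$. By Lemma \ref{L-3.1} we obtain
$\delta_{0,\orb}(\bX_1,\dots,\bX_n)\le\delta_0(\bX)-\alpha_\lambda$. Now let
$\lambda\searrow0$.

\emph{The inequality $\ge$.} Take $m',\delta',N_0$ from Lemma \ref{L-3.2}\,(2). By
\eqref{F-1.1} and \eqref{F-2.1} there is an $\eta\in(0,\eps)$, independent of $N$, such that
$$
\Theta(N,m',\delta'/2)\,H_N(\eta)\subset\Theta(N,m',\delta').
$$
Choose $\cU\subset\Theta(N,m',\delta'/2)$ that $\Phi$ maps bijectively onto a largest
$2b\eps$-separated subset of $\Phi(\Theta(N,m',\delta'/2))$. Let $\cW$ be a largest
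$2a\eps$-separated subset of $H_N(\eta)$. Distinct pairs $(U,W)$ and $(U',W')$ in
$\cU\times\cW$ satisfy $\|UW-U'W'\|_2\ge2a\eps$. This is clear if $U=U'$, and otherwise
$$
L\|UW-U'W'\|_2\ge\|\Phi(UW)-\Phi(U'W')\|_2\ge2b\eps-2\eta\ge2La\eps.
$$
So the balls $B(UW,a\eps)$ are disjoint, and their centers lie in $\Theta(N,m',\delta')$.
For $N\ge N_0$, Lemma \ref{L-3.2}\,(2) gives
$$
\gamma_N(\Omega_\eps(N,m,\delta))\ge\tfrac12\,|\cU|\,|\cW|\,(e^{-\pi^2}\eps)^{nN^2}.
$$
Here $\limsup_NN^{-2}\log|\cU|\ge g(2b\eps)$, while Proposition \ref{P-2.2}\,(2) bounds
$\liminf_NN^{-2}\log|\cW|$ from below. Neither bound depends on $m$ or $\delta$, so
$$
\h[\gamma_N(\Omega_\eps)]
\ge g(2b\eps)+(n-\alpha)|\log(2a\eps)|-n|\log\eps|+\log c-n\pi^2.
$$
Dividing by $|\log\eps|$ and using Lemma \ref{L-3.1}, we obtain
$\delta_{0,\orb}(\bX_1,\dots,\bX_n)\ge\delta_0(\bX)-\alpha$.
\end{proof}

\begin{thm}[{\cite[Theorem 5.8]{HMU}}]\label{T-3.4}
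For all hyperfinite multi-variables $\bX_1,\dots,\bX_n$,
$$
\delta_0(\bX_1\sqcup\dots\sqcup\bX_n)
=\delta_{0,\orb}(\bX_1,\dots,\bX_n)+\sum_{i=1}^n\delta_0(\bX_i).
$$
\end{thm}

\begin{proof}
Suppose first that $n=1$. If $V$ is a witness for $U$ and $W\in\U(N)$, then $WVW^*$ is a
witness for $WU$. Hence $\Omega_\eps(N,m,\delta)$ is either empty or all of $\U(N)$. For
$\eps\le1/2$ and large $N$ it is not empty, by Lemma \ref{L-3.2}\,(2) with $U=1$. Thus
$\delta_{0,\orb}(\bX_1)=0$, and Proposition \ref{P-3.3} gives
$\delta_0(\bX_1)=\alpha(\bX_1)$.

For general $n$, this applies to each $\bX_i$ separately. Substitute
$\alpha(\bX_i)=\delta_0(\bX_i)$ in Proposition \ref{P-3.3}.
\end{proof}

\begin{remark}\label{R-3.5}
Apart from the existence of the $\Xi_i(N)$, hyperfiniteness was used only in Lemma
\ref{L-3.1}. The $\Xi_i(N)$ were arbitrary, so the proof also shows that
$\delta_{0,\orb}$ does not depend on their choice.
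\end{remark}

\section{Complements on $\chi_\orb$}

Let $\Lambda_N$ be $N^{N^2/2}$ times the Lebesgue measure on the self-adjoint $N\times N$
matrices determined by the unnormalized Hilbert--Schmidt norm. For self-adjoint
$X_1,\dots,X_n$, Voiculescu's free entropy is
$\chi(X_1,\dots,X_n)=\h[\Lambda_N^{\otimes n}(\Gamma_R(X_1,\dots,X_n))]$ for any
$R>\max_i\|X_i\|_\infty$ \cite{V2}. For one variable the value is unchanged if $\limsup$ is
replaced by $\liminf$ \cite[5.6.2]{HP}. The next proof uses averaging over unitary
conjugation, as in \cite[\S2]{U1}.

\begin{thm}[{\cite[Theorem 2.6]{HMU}}]\label{T-4.1}
If each $\bX_i$ is a single self-adjoint variable $X_i$, then
$$
\chi(X_1,\dots,X_n)=\chi_\orb(X_1,\dots,X_n)+\sum_{i=1}^n\chi(X_i).
$$
\end{thm}

\begin{proof}
Fix $R\ge R_0$, $m$ and $\delta$. For $m'\ge m$ and $\delta'\le\delta$ put
$\Pi:=\prod_i\Gamma_R(X_i;N,m',\delta')$. Both $\Pi$ and $\Lambda_N^{\otimes n}$ are
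invariant under conjugation by $G_N$, so
$$
\Lambda_N^{\otimes n}\bigl(\Pi\cap\Gamma(\bX;N,m,\delta)\bigr)
=\int_\Pi\gamma_N\bigl(\{U:UAU^*\in\Gamma(\bX;N,m,\delta)\}\bigr)\,
d\Lambda_N^{\otimes n}(A).
$$
Let $m'$ and $N$ be large and $\delta'$ small. By Lemma \ref{L-1.3} and \eqref{F-1.1}, for
each $A\in\Pi$ there is a $W\in G_N$ such that, for all $U$, the moments of $UAU^*$ and
$\Phi(UW)$ of degree at most $m$ differ by less than $\delta/2$. The integrand thus lies
between $\gamma_N(\Theta(N,m,\delta/2))$ and $\gamma_N(\Theta(N,m,2\delta))$. Consequently
\begin{align*}
\Lambda_N^{\otimes n}(\Gamma_R(\bX;N,m',\delta'))
&\le\gamma_N(\Theta(N,m,2\delta))\,\Lambda_N^{\otimes n}(\Pi),\\
\Lambda_N^{\otimes n}(\Gamma_R(\bX;N,m,\delta))
&\ge\gamma_N(\Theta(N,m,\delta/2))\,\Lambda_N^{\otimes n}(\Pi).
\end{align*}
Apply $\limsup_NN^{-2}\log$, using the $\liminf$ description of $\chi(X_i)$ in the second
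line. Then take the infimum over $m',\delta'$, and finally over $m,\delta$.
\end{proof}

For single variables, \cite[Definition 2.1]{HMU} lets the matrices that are conjugated
range over all bounded diagonal microstates with decreasing entries. This gives the same
$\chi_\orb$. Indeed, we may conjugate $\Xi_i(N)$ into that form. By Lemma \ref{L-1.3} and
the Hoffman--Wielandt inequality, all sufficiently accurate microstates of that form are
then close to $\Xi_i(N)$ for large $N$, and \eqref{F-1.1} applies.

In the last proof, concentration of measure takes the place of the transportation cost
inequality of \cite{HMU}. We use it in the following form \cite[Corollary 17]{MM}: there is
a universal $\kappa>0$ such that every $K$-Lipschitz function $f:G_N\to\bC$ satisfies
\begin{equation}\label{F-4.1}
\gamma_N\Bigl(\Bigl|f-\int f\,d\gamma_N\Bigr|\ge\delta\Bigr)
\le4\exp(-\kappa N^2\delta^2/K^2),\qquad\delta>0.
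\end{equation}

\begin{thm}[{\cite[Theorem 3.1 and Proposition 4.4\,(8)]{HMU}}]\label{T-4.2}
Hyperfinite multi-variables $\bX_1,\dots,\bX_n$ are freely independent if and only if
$\chi_\orb(\bX_1,\dots,\bX_n)=0$.
\end{thm}

\begin{proof}
Let $\bY$ consist of freely independent copies of the $\bX_i$. By Lemma \ref{L-1.4}, the
moments of $\Phi(U)$ converge in $\gamma_N$-probability to those of $\bY$. If the $\bX_i$
are free, it follows that $\gamma_N(\Theta(N,m,\delta))\to1$, so $\chi_\orb=0$.

Otherwise there is a monomial $w$, of degree $m$ say, with
$3\delta:=|\tau(w(\bX))-\tau(w(\bY))|>0$. The function $f(U):=\tr_N(w(\Phi(U)))$ is bounded
and Lipschitz uniformly in $N$, and its mean tends to $\tau(w(\bY))$. For large $N$ it
differs from its mean by at least $\delta$ on $\Theta(N,m,\delta)$. Hence $\chi_\orb<0$ by
\eqref{F-4.1}.
\end{proof}

\end{document}
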